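# When does the accelerated row projection method terminate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated row projection method of Scolnik, Echebest, Guardarucci and Vacchino optimizes its block weights at every iteration and remembers one previous step. We determine for which partitions it terminates, assuming independent rows and exact arithmetic. Suppose that every block of three or more rows is orthogonal to every other block of two or more rows. Then, from almost every starting point, the method is a conjugate gradient process. It solves a system with $q$ blocks in at most $2q$ iterations, and it satisfies the Chebyshev bound for the best fixed weights. For every other pattern of block sizes and orthogonality relations, almost every run is infinite. The threshold also appears in the worst-case rate. If the block Cimmino matrix has condition number at most $\kappa$, two-row blocks need $O(\sqrt\kappa)$ iterations per digit from almost every starting point. Three-row blocks can need $\Omega(\kappa)$ on an open set of starting points.

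**Keywords:** Projected aggregation methods, finite termination, conjugate gradients, row partitions.

**AMS subject classification.** 65F10.

## 1 Introduction.

We consider a system $A^tx=b$, where $A=[A_1,\dots,A_q]\in\Re^{n\times m}$ has rank $m$ and the $i$th block consists of $m_i$ equations. A simultaneous projection method projects the current point onto the solution set of each block and combines the resulting $q$ directions. When the weights of the combination are fixed, the method can be accelerated by conjugate gradients (CG) [2]. It then terminates and satisfies the Chebyshev bound.

Scolnik, Echebest, Guardarucci and Vacchino [11] choose instead, at every iteration, the weights that minimize the distance to the solution. This is their ALG1. Their accelerated method ALG2 first makes the directions orthogonal to the preceding step. They prove convergence, and they show that an ALG2 step gains more than an ALG1 step from the same point. With fixed weights the same acceleration would be exactly CG. It is therefore natural to ask whether finite termination survives the optimization, and how the answer depends on the partition. The splitting procedure of [11] can produce very unequal blocks; in their Hilbert matrix example they have between one and eight rows.

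The closest results do not decide the question. ALG1 coincides with the parallel circumcentered-reflection method, for which Barros et al. [1] prove linear convergence. Hegland and Rieger [7] identify a related acceleration of Kaczmarz's method as a Krylov method, but its underlying operator is fixed. Bridson and Greif [3] combine several preconditioners optimally and find that a short recurrence is not available in general. Powell [9] studied the loss of termination in CG caused by a wrong initial direction. Knyazev and Lashuk [8] showed that adversarially varying preconditioners can reduce CG to the speed of steepest descent. In ALG2, however, the initial direction and the weights are chosen by the method itself.

A *pattern* consists of the sizes $m_1,\dots,m_q$ and a graph on the blocks. A system has this pattern if $A_i^tA_j=0$ whenever $i\ne j$ are not adjacent. The complete graph imposes no restriction. We call an edge *heavy* if it joins a block of at least three rows to a block of at least two rows. We prove the following, in exact arithmetic.

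* If there is no heavy edge, then for every system and almost every starting point ALG2 is a CG process, for an operator that depends on the starting point. It terminates, and it satisfies the Chebyshev bound for the best fixed weights without computing them (Theorem 2.1).
* If there is a heavy edge, then for almost every system with that pattern and almost every starting point ALG2 never terminates (Theorem 3.1).
* With sufficiently many three-row blocks, ALG2 can generate any finite independent sequence of errors that satisfies two local orthogonality relations. Its worst-case iteration count then has the order of an unaccelerated method (Theorems 4.1 and 4.2).

The first case includes all partitions into pairs. It also includes block-angular systems, with large blocks of any size, when each linking row is a block by itself.

Section 2 treats the terminating patterns, Section 3 the remaining ones, and Section 4 the blocks of three rows.

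## 2 The Algorithm: Basic Properties and Finite Termination.

Let $x^*$ be the solution nearest to $x^0$, and put
$$e_k=x^*-x^k,\qquad s_k=e_k-e_{k+1},\qquad \alpha_k=\|s_k\|^2,\qquad s_{-1}=0.$$
All errors lie in the range $R(A)$, which we take as the ambient space. We write $\Pi_V$ for the orthogonal projector onto $V$, and
$$V_i=R(A_i),\qquad Q_i=\Pi_{V_i},\qquad \mathcal D(e)=\operatorname{span}\{Q_1e,\dots,Q_qe\}.$$
The vector $Q_ie_k$ leads from $x^k$ to its projection onto the solution set of block $i$.

**Iterative Step (ALG2).** Given $x^k$ and $s_{k-1}$, let $s_k$ be the orthogonal projection of $e_k$ onto
$$\mathcal S_k=\mathcal D(e_k)+\operatorname{span}\{s_{k-1}\},$$
and set $x^{k+1}=x^k+s_k$.

Since $e_k\perp s_{k-1}$, this is the step defined by problem (2.9) of [11], where it is computed without knowing $x^*$. The run *terminates* if some $e_k$ is zero.

Let $\kappa_*$ be the infimum of the condition numbers of the positive definite operators $M=\sum_i w_iQ_i$, $w\in\Re^q$. Put $\sigma=(\kappa_*-1)/(\kappa_*+1)$. We use Wielandt's inequality in the following form:
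$$\langle x,Q_iy\rangle=0\ \text{ for all } i\quad\Longrightarrow\quad|\langle x,y\rangle|\le\sigma\|x\|\|y\|. \tag{2.1}$$
It holds because $\langle x,y\rangle=\langle x,(I-\tau M)y\rangle$ for every such $M$ and every scalar $\tau$.

**Lemma 2.1** *Let $e_k\ne0$, and let $p_k$ be the projection of $e_k$ onto $\mathcal D(e_k)$.*

*(i) The error $e_{k+1}$ is orthogonal to $s_k$, to $s_{k-1}$ and to every $Q_ie_k$.*

*(ii) $\|e_{k+1}\|\le\sigma\|e_k\|$.*

*(iii) If $k\ge1$, then $s_{k-1}\notin\mathcal D(e_k)$ and*
$$e_{k+1}=(1+\beta_k)(e_k-p_k)-\beta_ke_{k-1},\qquad \beta_k=\frac{\|p_k\|^2}{\alpha_{k-1}-\|p_k\|^2}. \tag{2.2}$$
*Moreover, $\alpha_k=(1+\beta_k)\|p_k\|^2$. The formulas for $e_1$ and $\alpha_0$ hold with $\beta_0=0$.*

*Proof.* Part (i) follows from $e_{k+1}\perp\mathcal S_k$. It gives $\|e_{k+1}\|^2=\langle e_{k+1},e_k\rangle$, so (2.1) yields (ii).

By (i) and the symmetry of $Q_i$, we have $e_{k-1}\perp\mathcal D(e_k)$. As $\langle e_{k-1},s_{k-1}\rangle=\alpha_{k-1}>0$, the vector $s_{k-1}$ is not in $\mathcal D(e_k)$. Its projection onto that space is $-p_k$, so $\alpha_{k-1}>\|p_k\|^2$.

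The vector proposed in (2.2) equals $e_k-(1+\beta_k)p_k-\beta_ks_{k-1}$, and it is orthogonal to $\mathcal D(e_k)$. Its inner product with $s_{k-1}$ is $(1+\beta_k)\|p_k\|^2-\beta_k\alpha_{k-1}=0$. Hence it is $e_{k+1}$. Finally, $\alpha_k=\langle s_k,e_k\rangle=(1+\beta_k)\|p_k\|^2$. □

### 2.1 Two subspaces determined by the starting point.

Consecutive directions of a block are orthogonal. In a block of two rows they must therefore alternate between two fixed lines, as long as they do not vanish. This suggests the following construction.

Assume that $Q_ie_0\neq0$ for all $i$. Let $u_i=Q_ie_0/\|Q_ie_0\|$, and let $W_i$ be the orthogonal complement of $u_i$ in $V_i$. Define
$$U=\operatorname{span}\{u_1,\dots,u_q\},\qquad W=W_1+\dots+W_q,\qquad G=I-\Pi_U-\Pi_W,$$
and put $X_0=W^\perp$, $X_1=U^\perp$. Since the rows are independent, $R(A)=U\oplus W=X_0\oplus X_1$. Also $\dim X_0=q$, $\dim X_1=m-q$ and $e_0\in X_0$.

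The next two lemmas are geometric forms of known facts about two-cyclic matrices: the optimality of block diagonal scaling [4], and Reid's alternation of the CG residuals [10].

**Lemma 2.2** *The operator $G$ maps $X_0$ into $X_1$ and $X_1$ into $X_0$, and $\|G\|\le\sigma$. If $x\in X_0$ and $y\in X_1$, then*
$$\mathcal D(x)\subset U,\qquad \mathcal D(y)\subset W,\qquad \langle x,(I-G)y\rangle=0.$$

*Proof.* We have $Q_ix\in\operatorname{span}\{u_i\}$, $Q_iy\in W_i$ and $(I-G)y=\Pi_Wy$. This proves the displayed relations. It also shows that $\langle x,Q_iy\rangle=0$, so (2.1) applies to $x$ and $y$.

On $X_0$ the operator $G$ is the projection onto $X_1$, and on $X_1$ it is the projection onto $X_0$. Both restrictions have norm at most $\sigma$ by (2.1). Thus $G^2$ has norm at most $\sigma^2$ on two invariant subspaces that span $R(A)$. Since $G$ is symmetric, $\|G\|\le\sigma$. □

Let $\bar e_k$ be the element of least norm in the affine hull of
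$$\{G^le_0:\ 0\le l\le k,\ l\equiv k \bmod 2\},$$
and put $\bar s_k=\bar e_k-\bar e_{k+1}$, $\bar s_{-1}=0$. By Lemma 2.2, $\bar e_k\in X_{k\bmod 2}$.

**Lemma 2.3** *The vector $\bar e_k$ has the least norm among all $p(G)e_0$ with $\deg p\le k$ and $p(1)=1$. The steps $\bar s_k$ are mutually orthogonal. If*
$$(I-G)\bar e_k\in\mathcal D(\bar e_k)\quad\text{for all }k, \tag{2.3}$$
*then ALG2 generates $e_k=\bar e_k$.*

*Proof.* Let $N_k=\operatorname{span}\{(I-G)G^le_0:l<k\}$. The vectors $p(G)e_0$ in the statement form the affine space $e_0+N_k$.

If $l$ and $k$ have opposite parity, then $\bar e_k\perp(I-G)G^le_0$ by Lemma 2.2. If they have the same parity and $l\le k-2$, write
$$(I-G)G^le_0=(I-G^2)G^le_0-(I-G)G^{l+1}e_0.$$
The first term is orthogonal to $\bar e_k$ by the definition of $\bar e_k$, and the second by the previous case. Hence $\bar e_k\perp N_k$, which is the asserted minimality. It follows that $\bar s_k\in N_{k+1}\cap N_k^\perp$, so the steps are mutually orthogonal.

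Suppose $\bar e_k\neq0$. The vector $(I-G)\bar e_k$ lies in $N_{k+1}$ and has a positive inner product with $\bar e_k$. Thus $\bar s_k\ne0$. The earlier steps are nonzero for the same reason, so $\bar s_0,\dots,\bar s_k$ is a basis of $N_{k+1}$.

For $l\le k-2$ we have $(I-G)\bar s_l\in N_k$, whence $(I-G)\bar e_k\perp\bar s_l$. So $(I-G)\bar e_k$ is a combination of $\bar s_k$ and $\bar s_{k-1}$. The coefficient of $\bar s_k$ is nonzero, because $\bar s_{k-1}\perp\bar e_k$.

Under (2.3), this gives $\bar s_k\in\mathcal D(\bar e_k)+\operatorname{span}\{\bar s_{k-1}\}$. The vector $\bar e_{k+1}$ is orthogonal to $\bar s_{k-1}$, and it is orthogonal to $\mathcal D(\bar e_k)$ by Lemma 2.2. Hence $\bar s_k$ is the ALG2 step. □

Condition (2.3) can fail when a block direction vanishes. The next lemma will show that this is exceptional.

**Lemma 2.4** *Let $H$ be a symmetric operator on a Euclidean space $E$, with $\|H\|<1$. Let $\phi_j(v)$ be the element of least norm among all $p(H)v$ with $\deg p\le j$ and $p(1)=1$. If $H$ has at most $j$ distinct eigenvalues, then $\phi_j=0$. Otherwise, for each nonzero linear functional $\ell$, we have $\ell(\phi_j(v))\ne0$ for almost every $v$.*

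*Proof.* In the first case, take for $p$ a multiple of the minimal polynomial.

In the second case, $\phi_j$ is rational on the set where $v,Hv,\dots,H^{j-1}v$ are independent. It suffices to find one point of this set at which $\ell\circ\phi_j$ is nonzero. Choose unit eigenvectors $v_0,\dots,v_j$ with distinct eigenvalues $t_0,\dots,t_j$ and with $\ell(v_0)\ne0$. The two vectors $\pm v_0+v_1+\dots+v_j$ have the same minimizing polynomial $p$, and
$$\sum_{i=0}^j(1-t_i)\,t_i^l\,p(t_i)=0\qquad(0\le l<j).$$
If $p(t_0)=0$, this Vandermonde system gives $j+1$ roots of $p$, which is impossible. The two values of $\ell\circ\phi_j$ therefore differ by $2p(t_0)\ell(v_0)\ne0$. □

### 2.2 Termination and rate.

We denote by $T_k$ the Chebyshev polynomial of degree $k$.

**Theorem 2.1** *Suppose that the pattern has no heavy edge. For every system with this pattern and almost every $x^0$, ALG2 generates the CG errors $\bar e_k$ of Lemma 2.3. Its steps are mutually orthogonal, and it terminates after at most*
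$$\min\{2q,\ 2(m-q)+1\}\le m$$
*iterations. For $k\ge1$,*
$$\|e_k\|\le\frac{\|e_0\|}{T_k(1/\sigma)}\le2\left(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\right)^k\|e_0\|, \tag{2.4}$$
*where the middle expression is zero if $\sigma=0$.*

*Proof.* The map $e\mapsto(Q_1e,\dots,Q_qe)$ is an isomorphism onto $V_1\times\dots\times V_q$. Once the lines spanned by the $u_i$ are chosen, $U$, $W$ and $G$ are fixed, and $e_0$ ranges over $X_0$ minus $q$ hyperplanes. By Fubini's theorem it suffices to verify (2.3) for almost every choice of the lines and almost every $e_0\in X_0$. We may assume $\bar e_k\neq0$. With $H=G^2$ we have
$$\bar e_{2j}=\phi_j(e_0),\qquad \bar e_{2j+1}=\phi_j(Ge_0).$$

Let $k$ be even, so that $(I-G)\bar e_k=\Pi_U\bar e_k$. Each functional $\langle u_i,\cdot\rangle$ is nonzero on $X_0$. By Lemma 2.4, for almost every $e_0$ none of them vanishes at $\bar e_k$. Then $\mathcal D(\bar e_k)=U$, and (2.3) holds.

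Let $k$ be odd, so that $(I-G)\bar e_k=\Pi_W\bar e_k$. Let $J$ be the set of two-row blocks that are not orthogonal to all the other blocks. For $i\in J$, let the unit vector $v_i$ span $W_i$. For almost every choice of the lines, $\Pi_Uv_i\ne0$. This vector is then outside $W=X_0^\perp$, and
$$\langle v_i,Gx\rangle=-\langle\Pi_Uv_i,x\rangle\qquad(x\in X_0).$$
So $\langle v_i,\cdot\rangle$ is nonzero on $GX_0$. Lemma 2.4, applied on $GX_0$, shows that $v_i\in\mathcal D(\bar e_k)$ for all $i\in J$ and almost every $e_0$.

Since there is no heavy edge, each $W_i$ with $i\notin J$ is orthogonal to all the other $W_j$. Consequently
$$\Pi_W\bar e_k\in\sum_{i\notin J}Q_i\bar e_k+\operatorname{span}\{v_i:i\in J\}\subset\mathcal D(\bar e_k).$$
This proves (2.3), and Lemma 2.3 applies.

The first part of Lemma 2.4 gives $e_{2j}=0$ for $j\ge\dim X_0$, and $e_{2j+1}=0$ for $j\ge\dim X_1$. Finally, the polynomial $T_k(t/\sigma)/T_k(1/\sigma)$ and the bound $\|G\|\le\sigma$ give (2.4). If $\sigma=0$, then $e_1=Ge_0=0$. □

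**Remark 1.** For $k\geq2$ and $0<\sigma<1$, the first bound in (2.4) is sharp for two-row blocks. We adapt the classical extremal example for CG; see [5].

Put $j=\lfloor k/2\rfloor$ and $t_i=\sigma\cos(i\pi/k)$ for $0\le i\le j$. Take $j+1$ mutually orthogonal planes. Let the $i$th be spanned by unit vectors $u_i$ and $v_{i+1}$ with inner product $t_i$, indices being taken modulo $j+1$. For the blocks $\{u_i,v_i\}$, the operator $\sum Q_i$ has eigenvalues $1\pm t_i$.

Polynomials of degree at most $k$ with the parity of $k$ satisfy a Lagrange formula $p(1)=\sum\ell_ip(t_i)$. Its coefficients alternate in sign, so $\sum|\ell_i|=T_k(1/\sigma)$. Let the component of $e_0$ in the $i$th plane be orthogonal to $v_{i+1}$ and have squared norm $|\ell_i|$. The Cauchy–Schwarz inequality gives $\|\bar e_k\|=\|e_0\|/T_k(1/\sigma)$. Since $\bar e_k$ is continuous at this $e_0$, removing a null set of starting points does not improve the bound.

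## 3 A heavy edge prevents termination.

We first construct arbitrarily long runs for one block of three rows and one of two rows. Three successive limits reduce the iteration to the map $x\mapsto2/(2+x)$ of the positive half-line.

In this section $E_1,E_2,\dots$ are coordinate vectors, and $a_{\perp f}=a-(a\cdot f)f/\|f\|^2$. Given $a,b\in\Re^3$, put $a_k=a$ for even $k$ and $a_k=b$ for odd $k$. For $f_k\in\Re^3$ and $\gamma_k\in\Re$, consider the recurrence
$$f_{k+1}=\gamma_k(a_k)_{\perp f_k}-\lambda_kf_{k-1},\qquad 
\gamma_{k+1}=a_{k+1}\cdot f_k-\lambda_k\gamma_{k-1}. \tag{3.1}$$
Here $\mu_k=\|f_k\|^2+\gamma_k^2$, $\lambda_0=0$, and $\lambda_k=\mu_k/\mu_{k-1}$ for $k\ge1$.

**Lemma 3.1** *Suppose that a solution of (3.1) has $f_k\ne0$ and $\gamma_k\ne0$ for $k\le N$. Then some nonsingular system with block sizes $(3,2)$ has a run with $Q_1e_k\ne0$ and $Q_2e_k\ne0$ for $k\le N$.*

*Proof.* Let $C=[a,b]$. For small $\zeta>0$, choose a square matrix $A$ with
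$$A^tA=\begin{bmatrix}I_3&-\zeta C\\-\zeta C^t&I_2\end{bmatrix}.$$
Put $g_k=\gamma_kE_1\in\Re^2$ for even $k$ and $g_k=\gamma_kE_2$ for odd $k$. Choose $e_0$ with $A^te_0=(f_0,g_0)$.

Suppose that $A^te=(f,g)$ with $f,g\ne0$, and let $p=w_1A_1f+w_2A_2g$ be the projection of $e$ onto $\mathcal D(e)$. The two components of $A^t(e-p)$ are orthogonal to $f$ and $g$, respectively. Hence
$$A^t(e-p)=\zeta\big(w_2(Cg)_{\perp f},\ w_1(C^tf)_{\perp g}\big),\qquad \|p\|^2=w_1\|f\|^2+w_2\|g\|^2.$$
If $\zeta\to0$ and a multiple of $(f,g)$ tends to a pair of nonzero vectors, the normal equations give $w_1,w_2\to1$. Induction with Lemma 2.1(iii) now yields, for $k\le N$,
$$A^te_k=\zeta^k\big((f_k,g_k)+o(1)\big),\qquad \alpha_k=\zeta^{2k}(\mu_k+o(1)),\qquad\beta_k=\zeta^2(\lambda_k+o(1)).\quad\square$$

Solutions of (3.1) satisfy $f_{k+1}\cdot f_k=0$, by induction. They also satisfy
$$f_{k+1}\cdot f_{k-1}+\gamma_{k+1}\gamma_{k-1}=0\qquad(k\ge1). \tag{3.2}$$
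Indeed, (3.1) gives
$$f_{k+1}\cdot f_{k-1}=\gamma_k(\gamma_k+\lambda_{k-1}\gamma_{k-2})-\lambda_k\|f_{k-1}\|^2,$$
$$\gamma_{k+1}\gamma_{k-1}=f_k\cdot(f_k+\lambda_{k-1}f_{k-2})-\lambda_k\gamma_{k-1}^2.$$
So the left side of (3.2) is $\lambda_{k-1}$ times its preceding value, and $\lambda_0=0$.

The second limit concerns small $\gamma_0$. A *state* is a triple $(u,F,\gamma)\in\Re^3\times\Re^3\times\Re$ with $\|u\|=1$ and $F\perp u$. If $F\ne0$, let $w$ be a unit normal to $u$ and $F$, and put
$$t=a\cdot F-(b\cdot u)^2\gamma,\qquad h=t\,a_{\perp w}-(b\cdot w)^2F. \tag{3.3}$$
The state is *regular* for $(a,b)$ if $F,\gamma,t,h,b\cdot u$ and $b\cdot w$ are all nonzero. Its successor is then
$$u'=\frac h{\|h\|},\qquad \gamma'=-\frac{u'\cdot F}{b\cdot u},\qquad 
F'=\gamma'\,b_{\perp u'}-\frac{\|h\|\,w}{(b\cdot u)(b\cdot w)}. \tag{3.4}$$
The *orbit* of a state is obtained by repeating this operation, exchanging $a$ and $b$ each time. We identify $(u,F,\gamma)$ with $(\pm u,\tau F,\tau\gamma)$ for $\tau\neq0$. Both regularity and (3.4) respect this identification.

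**Lemma 3.2** *Suppose that the first $L$ states in the orbit of $(u,\gamma a_{\perp u},\gamma)$ are regular. For small $\eta>0$, the solution of (3.1) with $f_0=u$ and $\gamma_0=\eta\gamma$ has $f_k\ne0$ and $\gamma_k\ne0$ for $k<3L$.*

*Proof.* Suppose that $(a_k,a_{k+1})=(a,b)$ and that $(u,F,\gamma)$ is a regular state. Suppose also that, after multiplying the whole solution by a scalar, we have as $\eta\to0$
$$f_k\to u,\qquad \gamma_k/\eta\to\gamma,\qquad f_{k+1}/\eta\to F,\qquad \gamma_{k+1}\to b\cdot u. \tag{3.5}$$
This holds for $k=0$ and the initial state. Then $\lambda_{k+1}\to(b\cdot u)^2$, and (3.1) gives
$$f_{k+2}\to(b\cdot u)(b\cdot w)w,\qquad \gamma_{k+2}/\eta\to t,\qquad\lambda_{k+2}\to(b\cdot w)^2,\qquad f_{k+3}/\eta\to h.$$
From (3.2) we obtain
$$\frac{\gamma_{k+3}}{\eta^2}\to-\frac{h\cdot F}{b\cdot u}=\|h\|\gamma',\qquad\text{and so}\qquad \frac{\lambda_{k+3}}{\eta^2}\to\frac{\|h\|^2}{(b\cdot u)^2(b\cdot w)^2}.$$
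One more step gives $f_{k+4}/\eta^2\to\|h\|F'$ and $\gamma_{k+4}/\eta\to a\cdot h$. After division by $\eta\|h\|$, this is (3.5) at index $k+3$ for the successor state, with $a$ and $b$ exchanged. Regularity makes the limits of the rescaled $f$ and $\gamma$ nonzero at the indices $k$, $k+1$ and $k+2$. □

For $x>0$ define the state
$$\Sigma(x)=\left(\frac{(x,1,0)}{\sqrt{1+x^2}},\ (1,-x,0),\ 1+x^2\right).$$
It has the form required in Lemma 3.2 when $a=E_1$.

**Lemma 3.3** *Let $c=(1,1,1)$, $a=E_1$ and $b=\sqrt\epsilon\,c$. For each $L$, the first $L$ states in the orbit of $\Sigma(1)$ are regular if $\epsilon>0$ is small enough.*

*Proof.* We follow a state near $\Sigma(x)$ through two applications of (3.4). Subscripts denote coordinates, and we choose $w$ near $E_3$. The first application has
$$t=F_1-\epsilon(c\cdot u)^2\gamma,\qquad h=t\,(E_1)_{\perp w}-\epsilon(c\cdot w)^2F.$$
Put $\varphi=h\cdot F/\|h\|^2$. Multiplying $(F',\gamma')$ by $-\epsilon(c\cdot u)(c\cdot w)/\|h\|$, we may take
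$$F'=w+\epsilon\varphi\,(c\cdot w)\,c_{\perp u'},\qquad\gamma'=\sqrt\epsilon\,\varphi\,(c\cdot w).$$
Let $w'$ be the unit normal to $u'$ and $F'$ that is near $E_2$. The second application uses the pair $(\sqrt\epsilon\,c,E_1)$, and (3.3) gives
$$t'=\sqrt\epsilon\,(c\cdot w)B,\qquad h'=\epsilon\,(c\cdot w)B\,c_{\perp w'}-(w_1')^2F',$$
where
$$B=1-\varphi\,(u_1')^2+\epsilon\varphi\,\|c_{\perp u'}\|^2.$$

The quantities $u',F',w',B$ are analytic functions of the state and of $\epsilon$ near $(\Sigma(x),0)$. At $\epsilon=0$, for every nearby state,
$$\varphi=\frac1{1-w_1^2},\qquad(u_1')^2=1-w_1^2,\qquad E_1\in\operatorname{span}\{u',F'\}.$$
Thus $B$ and $w_1'$ vanish identically at $\epsilon=0$. It follows that $B/\epsilon$, $w_1'/\epsilon$ and $h'/\epsilon^2$ are analytic as well.

We evaluate them at $\Sigma(x)$, where $w=E_3$ and
$$h=\big(1-\epsilon(1+x)^2-\epsilon,\ \epsilon x,\ 0\big).$$
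Up to terms $O(\epsilon^2)$,
$$u'=(1,\epsilon x,0),\qquad\varphi=1+\epsilon(2+2x),\qquad B=-2\epsilon x,\qquad w_1'=-\epsilon x.$$
Therefore, as the state tends to $\Sigma(x)$ and $\epsilon\to0$,
$$h'/\epsilon^2\to-2x(1,0,1)-x^2(0,0,1)=-x\,(2,0,2+x).$$
In particular, both applications are regular for nearby states and small $\epsilon>0$.

Consider the resulting state $(u'',F'',\gamma'')$. The limit of $u''$ is parallel to $(2,0,2+x)$. The number $\gamma''$ has the same limit as $-u_3''$, which is nonzero. Since $\|h'\|/w_1'=O(\epsilon)$, we also have
$$F''=\gamma''(E_1)_{\perp u''}+O(\epsilon).$$
So the limit state is $\Sigma\big(2/(2+x)\big)$ with the last two coordinates exchanged. That exchange fixes $a$ and $b$, and $2/(2+x)>0$. The argument can therefore be repeated any finite number of times. □

Up to isometry, a run is determined by $K=A^tA$ and $r_0=A^te_0$. For a given pattern, $K$ ranges over the positive definite members of a linear space of symmetric matrices. In the next theorem, "almost every" refers to Lebesgue measure on the pairs $(K,r_0)$.

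**Theorem 3.1** *If the pattern has a heavy edge, then for almost every system with this pattern and almost every starting point, ALG2 never terminates.*

*Proof.* Use the columns of $A$ as a basis. For each $k$, the coordinates of $e_k$ agree with rational functions of $(K,r_0)$ outside a proper algebraic set. This follows by induction. Among $Q_1e_k,\dots,Q_qe_k,s_{k-1}$, select a maximal family that is independent over the field of rational functions. Outside a proper algebraic set it is a basis of $\mathcal S_k$, and the normal equations give $e_{k+1}$.

A rational function is either identically zero or nonzero almost everywhere. It thus suffices to find, for each $N$, a nonempty open set of data on which $e_N\ne0$.

Let blocks 1 and 2 be adjacent, with $m_1\ge3$ and $m_2\ge2$. Place in them the five rows supplied by Lemmas 3.1–3.3, and use the corresponding $e_0$. Take all remaining rows orthonormal and orthogonal to these five. This system has the given pattern, and its run is unchanged. In particular, $Q_1e_k$ and $Q_2e_k$ are nonzero for $k\le N$.

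We show by induction that $e_0,\dots,e_N$ are continuous at these data, taking $A=K^{1/2}$. Let $\mathcal S_k'=\operatorname{span}\{Q_1e_k,Q_2e_k,s_{k-1}\}$. For all data,
$$\mathcal S_k'\subset\mathcal S_k\subset\mathcal S_k'+V_3+\dots+V_q.$$
At the chosen data, the vectors spanning $\mathcal S_k'$ are independent by Lemma 2.1(iii), with $s_{-1}$ omitted when $k=0$. These vectors and $e_k$ are orthogonal to $V_3,\dots,V_q$. Hence the projections of $e_k$ onto the two outer spaces are continuous there and have the same value. The projection $s_k$ onto the intermediate space is then continuous too. So $e_N\neq0$ on a neighborhood of the chosen data. □

## 4 Blocks of three rows.

In three dimensions, consecutive orthogonal directions need not alternate between two lines. We use this freedom to prescribe a run and then construct the system, in the spirit of the inverse results for GMRES in [6].

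Call $e_0,\dots,e_{N-1}$ *admissible* if these vectors are linearly independent and, with $e_N=0$ and $s_k=e_k-e_{k+1}$,
$$\langle e_{k+1},s_k\rangle=\langle e_{k+1},s_{k-1}\rangle=0\qquad(0\le k<N). \tag{4.1}$$
The relations (4.1) are necessary for a run by Lemma 2.1(i). Define
$$g_0=\frac{s_0}{\alpha_0},\qquad g_k=\frac{s_k}{\alpha_k}-\frac{s_{k-1}}{\alpha_{k-1}},\qquad S=\big(\langle g_k,e_l\rangle\big)_{0\le k,l<N}.$$
By (4.1) we have $s_k\perp s_{k-1}$, and $S_{kl}=0$ whenever $|k-l|=1$.

We index $\Re^N$ by $0,\dots,N-1$ and write $E_k$ for its coordinate vectors. A pair $\zeta,\xi\in\Re^N$ is *separated* if the union of their supports contains no two consecutive indices.

**Lemma 4.1** *Let an admissible sequence satisfy $S=\sum_{i=1}^p\zeta^i(\xi^i)^t$, where each pair $\zeta^i,\xi^i$ is separated.*

*(i) There is a nonsingular square system, with three orthonormal rows in every block, on which ALG2 generates an isometric copy of the sequence. No block direction vanishes for $k<N$.*

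*(ii) Suppose also that the steps are mutually orthogonal. Define $p\times N$ matrices by*
$$\hat Y_{ik}=\sqrt{\alpha_k}\sum_{l\le k}\zeta_l^i,\qquad\hat\Delta_{ik}=\frac{\xi^i_k-\xi^i_{k+1}}{\sqrt{\alpha_k}},\qquad \xi_N^i=0.$$
*For any $\kappa>6\|\hat Y\|^2\|\hat\Delta\|^2$, the system can be chosen with $\operatorname{cond}(\sum Q_i)\le\kappa$.*

*Proof.* We first prescribe the residuals. Let $\pi_i(k)=1$ on the union of the supports of $\zeta^i$ and $\xi^i$. At the other indices, let $\pi_i(k)$ be 2 for even $k$ and 3 for odd $k$. Then $\pi_i(k)\ne\pi_i(k+1)$.

Divide the coordinates of $\Re^{6p}$ into triples indexed by $(i,\pm)$. Take $\delta>0$ smaller than every nonzero $|\xi_k^i|$. In the triple $(i,\pm)$, the vectors $r_k$ and $z_k$ have the entries
$$\frac{\xi_k^i\pm\delta}{\sqrt2}\qquad\text{and}\qquad\frac{\zeta_k^i}{\sqrt2},$$
respectively, in position $\pi_i(k)$, and zeros in the other positions. Put $r_N=0$. In every triple, and for every $k<N$,
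$$r_k\ne0,\qquad r_k\perp r_{k+1},\qquad z_k\text{ is a multiple of }r_k. \tag{4.2}$$
The terms containing $\delta$ cancel in $z_k\cdot r_l$, so $z_k\cdot r_l=S_{kl}$. With $y_k=\alpha_k(z_0+\dots+z_k)$ we obtain
$$y_k\cdot r_l=\langle s_k,e_l\rangle. \tag{4.3}$$

Next we construct a Gram matrix. Let $Y$ have columns $y_k/\sqrt{\alpha_k}$, and let $\Delta$ have columns $(r_k-r_{k+1})/\sqrt{\alpha_k}$. By (4.3), $\Gamma=Y^t\Delta$ is the Gram matrix of the normalized steps, so it is positive definite. Put
$$K=\Delta\Gamma^{-1}\Delta^t+\|\Delta\|^2(I-\Pi_{R(Y)}).$$
If $x^tKx=0$, then $x=Yc$ with $\Gamma c=0$. Hence $K$ is positive definite. Also $KY=\Delta$, that is,
$$Ky_k=r_k-r_{k+1}. \tag{4.4}$$

We now make the diagonal blocks equal to the identity. Let $\tau=2/(\lambda_{\min}(K)+\lambda_{\max}(K))$, and let $\Lambda$ be the $3\times3$ block diagonal part of $2I-\tau K$. Its eigenvalues lie between the extreme eigenvalues of $\tau K$. Therefore
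$$\tilde K=\frac12\begin{bmatrix}\tau K+\Lambda&\tau K-\Lambda\\ \tau K-\Lambda&\tau K+\Lambda\end{bmatrix}$$
is positive definite and has the condition number of $K$. Its $3\times3$ diagonal blocks are identities. Replace $y_k,z_k,r_k$ by
$$\frac{(y_k,y_k)}{\sqrt{2\tau}},\qquad\frac{(z_k,z_k)}{\sqrt{2\tau}},\qquad\sqrt{\frac\tau2}\,(r_k,r_k).$$
Then (4.2)–(4.4) hold with $\tilde K$ in place of $K$.

Take $A=\tilde K^{1/2}$, partitioned into the triples, so that $Q_i=A_iA_i^t$ and $\sum Q_i=\tilde K$. Define
$$\tilde e_k=A(y_k+\dots+y_{N-1}).$$
Then $A^t\tilde e_k=r_k$. By (4.3), the vectors $\tilde e_k$ have the prescribed Gram matrix, so they satisfy (4.1). By (4.2), all $Q_i\tilde e_k$ are nonzero, $\tilde e_{k+1}\perp\mathcal D(\tilde e_k)$, and $Az_k\in\mathcal D(\tilde e_k)$. The step $Ay_k$ is a combination of $Az_k$ and the preceding step. It is therefore the ALG2 step, which proves (i).

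In (ii) we have $\Gamma=I$. Thus $\|K\|\le2\|\Delta\|^2$ and $\|Y\|\|\Delta\|\ge1$. Write $x=Yc+x'$ with $x'\perp R(Y)$. Then
$$x^tKx=\|\Delta^tx\|^2+\|\Delta\|^2\|x'\|^2,\qquad c=\Delta^tx-\Delta^tx'.$$
Hence $\|c\|^2\le2x^tKx$ and $\|x\|^2\le3\|Y\|^2x^tKx$. This gives $\operatorname{cond}(K)\le6\|Y\|^2\|\Delta\|^2$. Finally, $\|Y\|=\|\hat Y\|$, and $\|\Delta\|\to\|\hat\Delta\|$ as $\delta\to0$. □

**Theorem 4.1** *Every admissible sequence is, up to isometry, the error sequence of ALG2 on a nonsingular square system with blocks of three rows, with no block direction vanishing before termination.*

*Proof.* Apply Lemma 4.1 to the pairs $(E_k,S_{kl}E_l)$ with $|k-l|\ne1$. □

A more careful decomposition of $S$ controls the condition number.

**Theorem 4.2** *Let $\kappa>700$ and $L\ge1$. There is a nonsingular square system, with blocks of three rows and $\operatorname{cond}(\sum Q_i)\le\kappa$, such that ALG2 satisfies*
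$$\|e_k\|^2>\left(1-\frac{700}\kappa\right)^k\|e_0\|^2\qquad(1\le k\le L) \tag{4.5}$$
*on a nonempty open set of starting points.*

*Proof.* Put $\rho=(1-650/\kappa)^{1/2}$, and prescribe the orthogonal steps $s_k=\rho^kE_k$ for $k<N$. The resulting sequence is admissible, $S=I$, and
$$\frac{\|e_k\|^2}{\|e_0\|^2}=\frac{\rho^{2k}-\rho^{2N}}{1-\rho^{2N}}.$$
For large $N>L$ it satisfies (4.5).

Let $\omega_0,\dots,\omega_N$ be independent fair bits, and put $\theta_l=4\omega_l(1-\omega_{l+1})$. Consecutive $\theta_l$ are never both nonzero. Each has mean 1 and variance 3. Neighbors have covariance $-1$, and all other covariances vanish. Thus
$$\operatorname{Var}\Big(\sum_l t_l\theta_l\Big)\le5\sum_l t_l^2. \tag{4.6}$$

Set $E_l=0$ for $l\ge N$. For $0\le j<N$, consider the two separated pairs
$$\zeta=\rho^{-j}(E_j-E_{j+2}),\qquad\xi=\tfrac12\rho^j\Big(E_j+\sum_{l\le j-2}\theta_lE_l\Big),$$
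$$\zeta=\rho^{-j}(E_j-E_{j+3}),\qquad\xi=\tfrac12\rho^jE_j.$$
We include the first pair once for each outcome of the bits, multiplying both of its vectors by the square root of the probability of that outcome.

The pairs of the first kind contribute $\frac12$ to the entries $(k,l)$ of $\sum\zeta\xi^t$ with $k-l\in\{0,3\}$, and zero to the others. Those of the second kind contribute $\frac12$ when $k=l$ and $-\frac12$ when $k-l=3$. The total is $I=S$.

Let $c\in\Re^N$, extended by zero. Then
$$\|\hat Yc\|^2=\sum_{j=0}^{N-1}\Big[(c_j+\rho c_{j+1})^2+(c_j+\rho c_{j+1}+\rho^2c_{j+2})^2\Big]\le13\|c\|^2.$$
Put $d_l=c_l-\rho c_{l-1}$, so that $\|d\|\le2\|c\|$. Summation by parts gives
$$\|\hat\Delta c\|^2=\frac14\sum_{j=0}^{N-1}\Big[d_j^2+\mathbb E\Big(d_j+\sum_{l\le j-2}\theta_l\rho^{j-l}d_l\Big)^2\Big].$$
The random variable in parentheses has mean $d_j+\rho^2c_{j-2}$, by telescoping. Using (4.6) for its variance, we get
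$$\|\hat\Delta\|^2\le\frac14\Big(4+9+\frac{20}{1-\rho^2}\Big)\le\frac{33}{4(1-\rho^2)}.$$
Hence $6\|\hat Y\|^2\|\hat\Delta\|^2<650/(1-\rho^2)=\kappa$, and Lemma 4.1 supplies the system.

Its block directions are nonzero, and therefore independent. By Lemma 2.1(iii), the first $L$ iterates depend continuously on the starting point. The strict inequalities (4.5) thus persist on a neighborhood. □

By Lemma 2.1(ii), $O(\kappa)$ iterations per digit always suffice, so the order in Theorem 4.2 is exact. On the same systems, CG with equal weights needs only $O(\sqrt\kappa)$ iterations per digit.

**Remark 2.** The exceptional set in Theorem 2.1 cannot be omitted. In the proof of Lemma 4.1, retain only the first coordinate of every triple. The argument is unchanged, except that block directions may now vanish. For large $\kappa$ and $L$, the sequence of Theorem 4.2 then gives a run with one-row blocks that violates (2.4).

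**Conclusion:** For independent rows and generic data, ALG2 terminates exactly when no block of three or more rows is coupled to another block of two or more rows. In that case it also satisfies the CG bound for the best fixed weights. These results count iterations in exact arithmetic. They do not compare running times, and a partition into pairs leads to subproblems of order $m/2$. The systems of Theorem 4.2 have a number of blocks that grows with $\kappa$ and $L$. We have not determined the worst-case rate when only one block has three rows and all the others have two.
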